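# THE EXPONENT ONE THIRD IN THE ALMOST SURE INVARIANCE PRINCIPLE FOR NONLINEAR STOCHASTIC APPROXIMATION PROCEDURES

Claude

*Autonomous unpublished manuscript*

Berger (1997) transferred an almost sure invariance principle from the errors of a linear stochastic approximation procedure to the procedure itself. If the averages of the coefficient matrices converge at rate $n^{q-1}$, his exponent is limited by $(1-q)/3$. We extend his theorem to convergent procedures with a smooth mean field whose coefficients are random maps, either Lipschitz on average or subgradients of convex functions. For this class $(1-q)/3$ is best possible. The coefficients contribute $O(t^{1/2-(1-q)/3}(\log\log t)^{1/6})$ to the error, and in a nonlinear, nonstationary example no choice of Brownian motion gives a smaller order. The same factor $1/3$ is sharp for the Robbins–Monro median when the data are only known to admit a Kiefer process approximation.

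*AMS subject classifications.* Primary 62L20; secondary 60F17, 62G30.

*Key words and phrases.* Stochastic approximation, almost sure invariance principles, lower bounds, sign algorithm.

## 1. Introduction.

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and scalar product on $\mathbb R^d$, $I$ for the identity matrix and $[t]$ for the integer part of $t$.

Suppose that a linear filter $\theta$ is to be fitted recursively to observations $(Y_n,Z_n)$. Stochastic gradient descent takes the form

$$X_{n+1}=X_n-n^{-1}H_n(X_n). \tag{1.1}$$

For quadratic loss, $H_n$ is affine. For Huber's loss it is only Lipschitz. For absolute loss one obtains the sign algorithm, in which $H_n(\theta)=-Z_n\operatorname{sgn}(Y_n-\langle\theta,Z_n\rangle)$ is discontinuous. If $\theta_0$ is the target, the substitution $U_n:=X_n-\theta_0$, $V_n:=-H_n(\theta_0)$, $\Gamma_n(x):=H_n(\theta_0+x)-H_n(\theta_0)$ turns (1.1) into

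$$U_{n+1}=U_n-n^{-1}\Gamma_n(U_n)+n^{-1}V_n,\qquad \Gamma_n(0)=0. \tag{1.2}$$

For linear $\Gamma_n$, Heunis (1994) proved an almost sure invariance principle under mixing conditions. Kouritzin (1996) deduced one from an invariance principle for the partial sums of $(\Gamma_n,V_n)$. Berger (1997) needed an invariance principle for the $V_n$ only. Of the matrices he asked that their norms be bounded on average and that $\sum_{k\le n}(\Gamma_k-\Gamma)=O(n^q)$ for some $q<1$. When the errors and the spectrum of $\Gamma$ impose no further restriction, he approximates $nU_{n+1}$ by a Gaussian process up to $o(n^{1/2-\sigma})$ for every $\sigma<(1-q)/3$. No assumption is made on the dependence between $(\Gamma_n)$ and $(V_n)$.

The nonlinear results known to us are of a different kind. Ruppert (1982) obtained almost sure approximations under conditions on the disturbances that enter the recursion. Fort, Moulines, Schreck and Vihola (2016) proved convergence for discontinuous $H_n$ driven by a Markov chain. Upper and lower bounds for distributional approximations are given by Li, Liang and Zhang (2026) for martingale noise and by Zhang and Xie (2026) in a Markovian setting. Bias in quantile recursions with dependent data is studied by Li, Lei and Wu (2026).

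We ask how far Berger's theorem reaches without such structure, and obtain three answers.

1. For convergent procedures, linearity can be replaced by a Lipschitz or convexity condition at no cost in the exponent (Theorem 2.1).
2. In this class the exponent $(1-q)/3$ cannot be improved, even by changing the Brownian motion. The upper and lower bounds for the corresponding error term agree up to a constant (Theorem 2.2).
3. The loss already occurs for the recursive median, that is, the sign algorithm with constant regressor. A hypothesis of Kouritzin's type does not remove it: a Kiefer approximation with error $n^{1/2-\eta}$ is inherited with every exponent below $\eta/3$, and in general with none above (Theorem 2.3 and the Appendix).

Our examples are nonlinear and nonstationary. We make no assertion about the best exponent for matrices or for stationary data.

## 2. The results.

Let $(U_n)$ satisfy (1.2) with random vectors $V_n$ and random maps $\Gamma_n:\mathbb R^d\to\mathbb R^d$. Put

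$$S_n:=\sum_{k\le n}V_k,\qquad T_n:=nU_{n+1}.$$

Let $B$ be a closed ball of positive radius about $0$, or all of $\mathbb R^d$. Let $h:\mathbb R^d\to\mathbb R^d$ be nonrandom, and write $\xi_k:=\Gamma_k-h$.

**Condition 2.1.** The map $h$ is Lipschitz on $B$. There are a matrix $\Gamma$ and constants $C$ and $\gamma>\frac12$ such that $|h(x)-\Gamma x|\le C|x|^2$ on $B$ and $\|e^{-u\Gamma}\|\le Ce^{-\gamma u}$ for $u\ge0$.

**Condition 2.2.** For some $q\in(0,1)$,

$$\sup_{n}\ \sup_{x\in B}\ \frac{\big|\sum_{k\le n}\xi_k(x)\big|}{n^q(|x|+n^{-1/2})}<\infty\quad\text{a.s.}$$

**Condition 2.3.** One of the following holds.

(a) The $\Gamma_k$ have Lipschitz constants $\lambda_k$ on $B$ with $\sum_{k\le n}\lambda_k=O(n)$ a.s.

(b) Each $\Gamma_k$ is a selection from the subdifferential of a convex function on $\mathbb R^d$.

**Condition 2.4.** There are $\eta\in(0,\frac12)$ and a centered Brownian motion $W$ in $\mathbb R^d$, started at $0$, such that $S_{[t]}-W(t)=O(t^{1/2-\eta})$ a.s.

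The approximating process is the one used by Berger:

$$Y(t):=W(t)-\Lambda\int_0^1s^{\Lambda-I}W(st)\,ds,\qquad \Lambda:=\Gamma-I. \tag{2.1}$$

With $\ell(t):=\log\log\max\{t,e^e\}$, we set

$$\varphi(t):=(t\ell(t))^{1/2},\qquad \psi(t):=(t^q\varphi(t))^{1/3}=t^{1/2-(1-q)/3}\ell(t)^{1/6}.$$

**Theorem 2.1.** *Assume Conditions 2.1–2.4. Then, almost surely on the event $\{U_n\to0\}$,*

$$T_{[t]}-Y(t)=O\big(\psi(t)+t^{1/2-\eta}+t^{1-\gamma}\log^2t\big). \tag{2.2}$$

*If $B=\mathbb R^d$ and $h(x)=\Gamma x$, this event has probability one.*

**Remark 2.1.** For matrices $\Gamma_k$, with $B=\mathbb R^d$ and $h(x)=\Gamma x$, Conditions 2.2 and 2.3(a) are Berger's. The bound (2.2) is $o(t^{1/2-\sigma})$ for $\sigma<\min\{(1-q)/3,\eta,\gamma-\frac12\}$, so his Theorem 2.1 is included.

**Theorem 2.2.** *Let $d=1$, $q\in(0,1)$, $\Gamma=\gamma>\frac12$ and $\varepsilon\in(0,\gamma)$. Let $W$ be a standard Brownian motion, $V_k:=W(k)-W(k-1)$ and $U_1:=0$. There are a constant $c>0$ and random $C^\infty$ functions $\Gamma_k$ with $\Gamma_k(0)=0$ such that*

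$$|\Gamma_n'(x)-\gamma|\le\varepsilon,\qquad \Big|\sum_{k\le n}(\Gamma_k(x)-\gamma x)\Big|\le n^q|x|\qquad\text{for all }n,x, \tag{2.3}$$

*and such that every process $Y'$ with the law of $Y$, on any extension of the probability space, satisfies*

$$\limsup_{n\to\infty}\frac{|T_n-Y'(n)|}{\psi(n)}\ge c\quad\text{a.s.} \tag{2.4}$$

**Remark 2.2.** This example satisfies both parts of Condition 2.3, and Condition 2.4 for every $\eta<\frac12$. For $\gamma>\frac12+(1-q)/3$, the best possible order of approximation is therefore exactly $\psi$. The $\Gamma_k$ depend on future errors, as Berger's hypotheses allow, and their second derivatives are not uniformly bounded.

The next result concerns the Robbins–Monro median

$$X_1:=0,\qquad X_{n+1}:=X_n+n^{-1}\operatorname{sgn}(Z_n-X_n), \tag{2.5}$$

where $\operatorname{sgn}0:=-1$. For data uniform on $[-1,1]$ we have $h(x)=x$ on $B=[-1,1]$, so that $Y=W$.

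**Theorem 2.3.** *Let $b\in[0,\frac12)$, and let $\zeta_1,\zeta_2,\dots$ be independent and uniform on $[-1,1]$. There are a constant $c>0$ and two random rearrangements $(Z_n)$ of $(\zeta_n)$ with the following properties. In both, for every $n$, at most $n^b$ of $\zeta_1,\dots,\zeta_n$ are missing from $Z_1,\dots,Z_n$.*

(i) *The first is produced by reading the $\zeta_i$ in order and delaying some of them, without looking ahead. It satisfies*

$$\liminf_{n\to\infty}n^{-(1+b)/3}\Big(nX_{n+1}-\sum_{k\le n}\operatorname{sgn}Z_k\Big)\ge c\quad\text{a.s.}$$

(ii) *For the second, every standard Brownian motion $W'$, on any extension of the probability space, satisfies*

$$\limsup_{n\to\infty}n^{-(1+b)/3}|nX_{n+1}-W'(n)|\ge c\quad\text{a.s.}$$

**Remark 2.3.** Komlós, Major and Tusnády (1975) showed that, on a suitable probability space, the centered counts $\#\{k\le n:\zeta_k\le x\}$ are uniformly within $O(\log^2n)$ of a Kiefer process a.s. For $(Z_n)$ the error is then $O(n^b+\log^2n)$. If $b=\frac12-\eta$, then $(1+b)/3=\frac12-\eta/3$. The Appendix gives the matching upper bound for the exponent.

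**Remark 2.4.** For $b=0$, only one observation is delayed at a time. The sample median then moves by at most one rank and keeps its Bahadur (1966) remainder, of order $n^{-3/4}$ up to logarithms. By (i), the remainder of the recursive median is at least of order $n^{-2/3}$.

## 3. Auxiliary results.

From now on $N$ runs through the powers of $2$, and *stage $N$* is the index set $\{N+1,\dots,2N\}$. Constants $C$ may change from line to line. In almost sure estimates they may depend on the sample point.

Two consequences of (1.2) will be used repeatedly. Put $E_n:=\sum_{k\le n}(\Gamma_k(U_k)-\Gamma U_k)$. Since $T_n-T_{n-1}=U_n-\Gamma_n(U_n)+V_n$, we have

$$T_n=\Big(I-\frac{\Lambda}{n-1}\Big)T_{n-1}+R_n-R_{n-1},\qquad n\ge2, \tag{3.1}$$

with $R_n=S_n-E_n$. Moreover, for $m\le n$,

$$n(U_{n+1}-U_{m+1})=S_n-S_m+\sum_{k=m+1}^n\big(U_k-U_{m+1}-\Gamma_k(U_k)\big). \tag{3.2}$$

The first lemma is a form of the standard estimate for constant coefficients; compare Berger (1986).

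**Lemma 3.1.** *Let $\Gamma$ be as in Condition 2.1, and let $(T_n)$, $(R_n)$ be any sequences satisfying (3.1). Then*

$$|T_n|\le|R_n|+Cn^{1-\gamma}\Big(|T_1-R_1|+\sum_{k<n}k^{\gamma-2}|R_k|\Big). \tag{3.3}$$

*Almost surely, if $R_n-W(n)=O(n^\beta\ell(n)^\kappa)$ with $\beta>0$ and $\kappa\ge0$, then*

$$T_{[t]}-Y(t)=O\big(t^\beta\ell(t)^\kappa+t^{1-\gamma}\log^2t\big). \tag{3.4}$$

**Proof.** We have $I-\Lambda/l=(l/(l+1))^\Lambda(I+O(l^{-2}))$, and all these matrices commute. Hence $\|\prod_{l=k}^{n-1}(I-\Lambda/l)\|\le C(k/n)^{\gamma-1}$. Iterating

$$T_{k+1}-R_{k+1}=(I-\Lambda/k)(T_k-R_k)-\Lambda R_k/k$$

gives (3.3).

By (2.1) and the law of the iterated logarithm, $Y(t)=O(\varphi(t))$ and $(Y-W)'(t)=-\Lambda Y(t)/t$. Thus $Y$, like $W$, oscillates by $O(\sqrt{\log n})$ on $[n-1,n]$. Consequently $Y(n)$ satisfies (3.1) with a driving sequence $W(n)+O(\log^{3/2}n)$. Apply (3.3) to $T_n-Y(n)$ to obtain (3.4). □

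The next lemma replaces the Lipschitz condition in the convex case. Convexity serves a similar purpose in the theory of $M$-estimators; see Niemiro (1992).

**Lemma 3.2.** *Let $g$ be a subgradient selection of a convex function $f$ on $\mathbb R^d$. If $|y-x|\le\delta$ and $s:=2\sqrt d\,\delta>0$, then*

$$|g(y)-g(x)|\le2\sqrt d\sum_{i=1}^d\langle g(x+se_i)-g(x-se_i),e_i\rangle,$$

*where $e_1,\dots,e_d$ is the standard basis.*

**Proof.** The function $f_0(z):=f(z)-f(x)-\langle g(x),z-x\rangle$ is convex and has the subgradient $g(z)-g(x)$ at $z$. It satisfies

$$0\le f_0(z)\le\langle g(z)-g(x),z-x\rangle.$$

For a suitable unit vector $u$ we have $\delta|g(y)-g(x)|\le f_0(y+\delta u)$. The point $y+\delta u$ lies in the convex hull of the points $x\pm se_i$. Therefore

$$f_0(y+\delta u)\le\sum_{i,\pm}f_0(x\pm se_i)\le s\sum_i\langle g(x+se_i)-g(x-se_i),e_i\rangle.\qquad\square$$

We also need a crossing count of the kind that underlies estimates for truncated variation; compare Łochowski and Miłoś (2013).

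**Lemma 3.3.** *Almost surely, for all large $N$ and all $D\ge1$, a family of nonoverlapping intervals $[s,t]\subset[N,2N]$ with $|W(t)-W(s)|\ge D$ has at most $C(N/D^2+\log N)$ members.*

**Proof.** By monotonicity it suffices to consider $D\in\{1,2,4,\dots,N\}$. Let $\tau_0:=N$, and let $\tau_{i+1}$ be the first time after $\tau_i$ at which $|W-W(\tau_i)|=D/4$. Each interval of the family has some $\tau_i$ in its interior. The differences $\tau_{i+1}-\tau_i$ are independent copies of $D^2\tau$, where $\tau>0$ has a fixed law. Thus

$$P(\tau_m\le2N)\le e^{N/D^2}(Ee^{-\tau})^m\le N^{-1}$$

for $m\ge C(N/D^2+\log N)$. The Borel–Cantelli lemma completes the proof. □

## 4. Proof of Theorem 2.1.

Fix a sample point at which the almost sure statements above hold. Assume either that $U_n\to0$, or that $B=\mathbb R^d$ and $h$ is linear. Like Berger, we freeze the argument of $\xi_k$ on blocks. Our blocks, however, are determined by the path of the procedure.

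Choose $C_0\ge1$ such that $|S_n-W(n)|\le C_0N^{1/2-\eta}/8$ for all $N$ and all $n\le2N$. Define

$$\rho=\rho_N:=N^{1/2}+\max_{N\le n<2N}|T_n|,\qquad a:=N^{q-1}\rho,$$

$$D=D_N:=(aN)^{1/3}+(a\rho)^{1/2}+C_0N^{1/2-\eta},\qquad\delta:=D/N.$$

Since $\rho\ge N^{1/2}$,

$$D=o(\rho),\qquad a\log N=o(D). \tag{4.1}$$

We claim that, for large $N$,

$$\max_{N<n\le2N}\Big|\sum_{k=N+1}^n\xi_k(U_k)\Big|\le CD. \tag{4.2}$$

Throughout stage $N$ we have $|U_k|\le\rho/N$. For large $N$, the ball of radius $2\rho/N$ about $0$ lies in $B$. It also contains all points within $2\sqrt d\,\delta$ of these $U_k$. For $x$ in this ball and any interval $J$ of the stage, Condition 2.2 gives

$$\Big|\sum_{k\in J}\xi_k(x)\Big|\le Ca. \tag{4.3}$$

Going from left to right, divide the stage into maximal blocks $J=\{m+1,\dots,m'\}$ on which $|U_k-U_{m+1}|\le\delta$. Put $w(J):=\sum_{k\in J}(1+\lambda_k)$ in case (a) and $w(J):=\#J$ in case (b). The total weight of the blocks is at most $CN$. In both cases,

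$$\sum_{k\in J}|\xi_k(U_k)-\xi_k(U_{m+1})|\le C(a+\delta w(J)).$$

In case (a) this is immediate. In case (b), sum the inequality of Lemma 3.2 over $k\in J$, and use (4.3) at the $2d$ points $U_{m+1}\pm se_i$ together with the Lipschitz property of $h$. One more application of (4.3) yields

$$\max_{n\in J}\Big|\sum_{k=m+1}^n\xi_k(U_k)\Big|\le C(a+\delta w(J)). \tag{4.4}$$

We next count the blocks. Every block except the last satisfies $|U_{m'+1}-U_{m+1}|>\delta$. By (3.2), (4.4) and $\delta\le\rho/N$,

$$D\le|W(m')-W(m)|+D/4+Ca+Cw(J)\rho/N.$$

In view of (4.1), either $|W(m')-W(m)|\ge D/4$ or $w(J)\ge DN/(C\rho)$. By Lemma 3.3, there are at most $C(N/D^2+\log N+\rho/D)$ blocks. Summing (4.4) bounds the left side of (4.2) by

$$C\big(aN/D^2+a\log N+a\rho/D+D\big)\le CD.$$

This proves the claim.

It follows from Condition 2.1 that

$$\max_{N<n\le2N}|E_n-E_N|\le C(D_N+\rho_N^2/N), \tag{4.5}$$

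where the last term is absent if $h$ is linear. Under either of our assumptions, the bound is $o(\rho_N)$.

Let $\mu_n:=1+\max_{1\le k\le n}|T_k|/\varphi(k)$, so that $\rho_N\le C\mu_{2N}\varphi(N)$. Summing (4.5) over the stages gives, for every $\varepsilon>0$,

$$|E_n|\le C_\varepsilon+\varepsilon\mu_{2N}\varphi(n),\qquad n\le2N.$$

Since $S_n=O(\varphi(n))$ and $\gamma>\frac12$, (3.3) implies $\mu_{2N}\le C'_\varepsilon+C\varepsilon\mu_{2N}$, with $C$ independent of $\varepsilon$. Taking $\varepsilon$ small shows that $T_n=O(\varphi(n))$. In particular $U_n\to0$, which proves the last assertion of the theorem.

We now have $\rho_N=O(\varphi(N))$. Hence

$$(aN)^{1/3}=O(\psi(N)),\qquad (a\rho)^{1/2}=O(N^{q/2}\ell(N)^{1/2})=o(\psi(N)),\qquad \rho^2/N=O(\ell(N)).$$

Thus (4.5) gives $E_n=O(\psi(n)+n^{1/2-\eta})$, and (2.2) follows from (3.4). □

## 5. Proof of Theorem 2.2.

We add a narrow bump to $\Gamma_k$ where the procedure currently is, and subtract it after the procedure has left. The two contributions cancel in (2.3), but only the first affects the path. The displacement gained in this way is used to steer $T_{2N}$ onto a lattice, which a Gaussian process cannot follow.

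We begin with the last point.

**Lemma 5.1.** *There is $\kappa=\kappa(\gamma)\in(0,1]$ with the following property. If $\Delta_N>0$ is nonrandom and $\Delta_N=o(N^{1/2})$, then almost surely, for infinitely many $N$,*

$$\min_{N\le n\le2N}|Y(n)|\ge4\kappa\varphi(N)\quad\text{and}\quad\operatorname{dist}(Y(2N),\Delta_N\mathbb Z)\ge\Delta_N/4. \tag{5.1}$$

**Proof.** For $t\in[N,2N]$,

$$Y(t)=(N/t)^{\gamma-1}Y(N)+G_N(t),\qquad G_N(t):=\int_N^t(s/t)^{\gamma-1}\,dW(s).$$

The processes $N^{-1/2}G_N(N\,\cdot)$ on $[1,2]$ are independent and identically distributed. Their terminal values are nondegenerate normal variables, so $\limsup|G_N(2N)|/\varphi(N)$ is a positive constant. Hence, for some $\kappa\in(0,1]$, almost surely

$$\min\{1,2^{1-\gamma}\}|Y(N)|\ge5\kappa\varphi(N)\quad\text{infinitely often}. \tag{5.2}$$

Condition on $W$ up to time $N$. The probability that $\sup|G_N|\le\kappa\varphi(N)$ tends to $1$. The probability of the second event in (5.1) tends to $\frac12$, uniformly in $Y(N)$, because $\Delta_N=o(N^{1/2})$. The assertion now follows from (5.2) and Lévy's conditional Borel–Cantelli lemma. □

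*The path.* Put $\varepsilon':=\min\{\varepsilon,\kappa\}/2$. For $N$ above a sufficiently large nonrandom threshold, let

$$L:=[\psi(N)^2],\qquad\delta:=\sqrt L/N.$$

Divide stage $N$ into $Q:=[N/(3L)]$ cells $\{m+1,\dots,m+3L\}$ and a remainder. Call a cell *good* if

$$|W(t)-W(m)|\le\sqrt L\ \text{ on }[m,m+L],\qquad W(t)-W(m)\ge10\sqrt L\ \text{ on }[m+2L,m+3L].$$

The cells are good independently, with a probability $p>0$ that does not depend on $N$. Since $Q$ grows at least like a power of $N$, almost surely at least $pQ/2$ cells are good for all large $N$.

We first define $(U_k)$ by

$$U_{k+1}=(1-\gamma/k)U_k+k^{-1}(V_k+u_k). \tag{5.3}$$

Here $u_k:=\theta_N\varepsilon'\delta$ in the first third of each good cell, and $u_k:=0$ elsewhere. The numbers $\theta_N\in[0,1]$ are chosen stage by stage, as follows.

Given $U_{N+1}$, let $U^\theta_k$ and $T^\theta_n$ denote the continuation with $\theta_N=\theta$. These are affine in $\theta$. The coefficient of $u_k$ in $T_n$ is $\prod_{l=k}^{n-1}(1-(\gamma-1)/l)$, which lies between two positive constants for $N<k\le n\le2N$. Hence

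$$|T^\theta_n-T^{\theta'}_n|\le C\psi(N). \tag{5.4}$$

For the same reason there is a nonrandom $c_0>0$ such that, whenever at least $pQ/2$ cells are good,

$$T^1_{2N}-T^0_{2N}\ge\Delta_N:=c_0\psi(N). \tag{5.5}$$

Call the stage *active* if (5.5) holds and if, for every $\theta\in[0,1]$ and every good cell, the point $x:=U^\theta_{m+1}$ satisfies

$$|x|\ge\kappa\varphi(N)/N, \tag{5.6}$$

$$|U_k^\theta-x|\le2\delta\ \text{ in the first third},\qquad|U^\theta_k-x|\ge3\delta\ \text{ in the last third}. \tag{5.7}$$

In an active stage, let $\theta_N$ be the least $\theta\in[0,1]$ for which $T^\theta_{2N}\in\Delta_N\mathbb Z$. It exists by (5.5). In all other stages put $\theta_N:=0$.

*The maps.* Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-2,2]$, vanishes outside $(-3,3)$ and satisfies $|\chi'|\le2$. In a good cell of an active stage, with $x:=U_{m+1}$, define

$$\Gamma_k(y):=\gamma y\mp\theta_N\varepsilon'\delta\,\chi\big((y-x)/\delta\big),$$

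taking the minus sign in the first third and the plus sign in the last third. For all other $k$, let $\Gamma_k(y):=\gamma y$.

By (5.7), $\Gamma_k(U_k)=\gamma U_k-u_k$ for every $k$. Thus (5.3) is the recursion (1.2) for these maps. Clearly $|\Gamma_k'-\gamma|\le\varepsilon$.

Since $\delta=o(N^{-1/2})$, (5.6) shows that the bump is supported in $\{|y|\ge\kappa\varphi(N)/(2N)\}$. In particular $\Gamma_k(0)=0$. Completed cells contribute nothing to $\sum_{k\le n}(\Gamma_k(y)-\gamma y)$. The current cell contributes only on the support of its bump, and there at most

$$\varepsilon'L\delta\le\varepsilon'\psi(N)^3/N=\varepsilon'N^q\varphi(N)/N\le n^q|y|$$

in absolute value. This proves (2.3).

*The lower bound.* We have $\sum_{k\le n}u_k=O(\psi(n))$, so $T_n=O(\varphi(n))$ a.s. by (3.3). Hence (3.2) and (5.4) give

$$n(U^\theta_{n+1}-U^\theta_{m+1})=W(n)-W(m)+O(L\varphi(N)/N),\qquad m\le n\le m+3L,$$

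uniformly in $\theta$ and in the cell. The error is $o(\sqrt L)$. Therefore (5.7) holds in all good cells for large $N$, and (5.5) holds for large $N$ as well. By (5.4), condition (5.6) holds as soon as $|T_n|\ge3\kappa\varphi(N)$ on $[N,2N]$ and $N$ is large. So almost surely, for all large $N$,

$$\min_{N\le n\le2N}|T_n|\ge3\kappa\varphi(N)\quad\Longrightarrow\quad T_{2N}\in\Delta_N\mathbb Z. \tag{5.8}$$

Let $Y'$ have the law of $Y$, and consider the event that the upper limit in (2.4) is less than $c:=c_0/8$. Almost surely, $Y'$ satisfies (5.1) for infinitely many $N$. On our event, for large such $N$, the premise of (5.8) holds because $\psi=o(\varphi)$. Consequently

$$|T_{2N}-Y'(2N)|\ge\Delta_N/4\ge c\,\psi(2N)$$

infinitely often. The event therefore has probability zero. □

## 6. Proof of Theorem 2.3.

Here $T_n=nX_{n+1}$. Put $S^0_n:=\sum_{i\le n}\operatorname{sgn}\zeta_i$, $\mathcal F_n:=\sigma(\zeta_1,\dots,\zeta_n)$ and $h(y):=\max\{-1,\min\{y,1\}\}$. The procedure moves towards $0$ whenever it is outside $[-1,1]$. By induction, $|X_{n+1}|\le1+1/n$ for any ordering of the data.

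*The rearrangements.* Finitely many initial stages are left unchanged. For the others let

$$a:=[N^b],\quad L:=[A(aN)^{2/3}],\quad\delta:=\sqrt L/N,\quad r:=N^{-1/2}\log^2N,$$

where $A$ is a constant to be fixed in Lemma 6.1. Since $b<\frac12$,

$$a+Lr=o(\sqrt L),\qquad L=o(N). \tag{6.1}$$

Divide the stage into $Q:=[N/L]$ cells $\{m+1,\dots,m+L\}$ and a remainder. The observations are read in their original order, and $y_i$ denotes the current value of the procedure when $\zeta_i$ is read.

In a *treated* cell, $\zeta_i$ is held back if $i\le m+L/2$, if $y_i-\delta<\zeta_i\le y_i$, and if fewer than $a$ observations are being held. Otherwise it is passed to the procedure at once. The held observations are passed on, in order, at the end of the cell. Outside treated cells nothing is held. Only held observations arrive late, so at most $a\le n^b$ are missing at time $n$.

For $\nu\in\{0,\dots,Q\}$, *run $\nu$* treats the first $\nu$ cells. In each stage we shall select one run by an $\mathcal F_{2N}$-measurable rule. The starting value $X_{N+1}$ is then $\mathcal F_N$-measurable, and in each fixed run $y_i$ is $\mathcal F_{i-1}$-measurable.

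*A decomposition.* In a fixed run,

$$M_n:=\sum_{i=N+1}^n\big(\operatorname{sgn}(\zeta_i-y_i)-\operatorname{sgn}\zeta_i+h(y_i)\big)$$

is a martingale. Its increments are bounded by $3$ and have conditional variances at most $2|y_i|$.

Say that a held observation is *turned* if it exceeds the value of the procedure when it is passed on. Let $G_n$ be the number of turned observations in the cells of the stage completed by time $n$. Then, with an absolute implied constant,

$$T_n-T_N=S^0_n-S^0_N+M_n+2G_n+O(a),\qquad N\le n\le2N. \tag{6.2}$$

To see this, note that $T_k-T_{k-1}=X_k+\operatorname{sgn}(Z_k-X_k)$. An observation that is not held contributes $y_i+\operatorname{sgn}(\zeta_i-y_i)$. A held observation contributes the same amount up to $L/N$, plus $2$ if it is turned. At most $aN/L$ observations are held in the stage. An unfinished cell causes a discrepancy of $O(a)$ bounded terms. Finally, $|y_i-h(y_i)|\le1/N$.

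We have $G_n\le aQ=o(\sqrt N)$. Apply Azuma's inequality to $S^0+M$, and take a union bound over the at most $N+1$ runs. This gives $\max_n|T_n-T_N|=O(\sqrt N\log N)$ a.s., uniformly in the run. Summing over the stages, we find that almost surely, for large $N$,

$$|X_{n+1}|\le r\quad\text{for }N\le n\le2N\text{ in every run}. \tag{6.3}$$

Freedman's (1975) inequality states that

$$P\big(\max_n|M_n|\ge z,\ \langle M\rangle_{2N}\le v\big)\le2\exp\{-z^2/(2v+6z)\}.$$

Take $v=2Nr$ and $z=N^{1/4}\log^2N$, and use the same union bound. Together with (6.2) and (6.3), this yields

$$T_n-T_N=S^0_n-S^0_N+2G_n+o(N^{(1+b)/3})\quad\text{a.s.}, \tag{6.4}$$

uniformly in $n$ and in the run.

**Lemma 6.1.** *There are constants $A$ and $p>0$ such that, for large $N$, each cell of run $Q$ has the following property. On $\{|X_{m+1}|\le r\}$, the conditional probability given $\mathcal F_m$ that $a$ observations are turned in the cell is at least $p$.*

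**Proof.** Put $x:=X_{m+1}$. All iterates in the cell have modulus at most $r+L/N=o(1)$. By Doob's inequality, $\max_{m\le n\le m+L}|M_n-M_m|\le\sqrt L/2$ with conditional probability $1-o(1)$. On this event, (6.1), (6.2) and the identity $n(X_{n+1}-x)=T_n-T_m-(n-m)x$ give

$$|n(X_{n+1}-x)-(S^0_n-S^0_m)|\le\sqrt L,\qquad m\le n\le m+L. \tag{6.5}$$

By Donsker's theorem there is an absolute $p>0$ such that, for large $L$, the event

$$\min_{m\le n\le m+L/2}(S_n^0-S_m^0)\ge-\sqrt L,\qquad S^0_{m+L}-S^0_m\le-9\sqrt L \tag{6.6}$$

has probability at least $3p$.

Suppose that (6.5) and (6.6) hold. In the first half of the cell $y_i\ge x-2\delta$, so every held observation exceeds $x-3\delta$. For $m+L-a\le n\le m+L$ we have $n(X_{n+1}-x)\le-7\sqrt L$, so $X_{n+1}<x-3\delta$. Hence every held observation is turned.

It remains to see that $a$ observations are held. Each event $\{y_i-\delta<\zeta_i\le y_i\}$ has conditional probability exactly $\delta/2$ given $\mathcal F_{i-1}$. The number of such events in the first half of the cell is therefore binomial, with mean $[L/2]\delta/2\sim A^{3/2}a/4$. For large $A$, Chebyshev's inequality bounds the probability that it is less than $a$ by $p$. The required probability is thus at least $3p-p-o(1)\ge p$. □

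The number $Q$ grows like a power of $N$. Lemma 6.1, Azuma's inequality and (6.3) show that almost surely, for large $N$, at least $pQ/2$ cells of run $Q$ have $a$ turned observations. So, for a nonrandom $c_0>0$,

$$2G_{2N}\ge paQ\ge\Delta_N:=c_0N^{(1+b)/3}\quad\text{in run }Q. \tag{6.7}$$

For (i), select run $Q$ in every stage. Summing (6.4) and using $G_n\ge0$ gives

$$T_n-S_n^0\ge\Delta_{N/2}-o(N^{(1+b)/3}),\qquad N<n\le2N.$$

Since $|S^0_n-\sum_{k\le n}\operatorname{sgn}Z_k|\le2n^b=o(n^{(1+b)/3})$, assertion (i) follows.

For (ii), select the first run that minimizes $\operatorname{dist}(T_{2N},\Delta_N\mathbb Z)$. Runs $\nu$ and $Q$ agree on the first $\nu$ cells. As $\nu$ increases, $2G_{2N}$ therefore rises from $0$ to at least $\Delta_N$, in steps of at most $2a$. By (6.4), the selected run satisfies

$$\operatorname{dist}(T_{2N},\Delta_N\mathbb Z)=o(\Delta_N)\quad\text{a.s.}$$

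On the other hand, $\Delta_N=o(\sqrt N)$. As in Lemma 5.1, the conditional Borel–Cantelli lemma shows that every standard Brownian motion satisfies $\operatorname{dist}(W'(2N),\Delta_N\mathbb Z)\ge\Delta_N/4$ infinitely often, almost surely. This proves (ii). □

## APPENDIX

**A hypothesis of Kouritzin's type.** We now assume an invariance principle for the coefficients as well as for the errors. This provides the upper bound that corresponds to Theorem 2.3.

**Condition 2.4′.** The ball $B$ is bounded. There is a centered Brownian motion $t\mapsto K(t,\cdot)$ with values in $C(B,\mathbb R^d)$, started at $0$, such that for some $H\in(0,\frac12]$ and $\eta\in(0,\frac12)$,

$$E|K(1,x)-K(1,y)|^2\le C|x-y|^{2H},\qquad x,y\in B, \tag{A.1}$$

$$\sup_{x\in B}\Big|\sum_{k\le n}(V_k-\xi_k(x))-K(n,x)\Big|=O(n^{1/2-\eta})\quad\text{a.s.} \tag{A.2}$$

**Theorem 2.1′.** *Assume Conditions 2.1, 2.3(b) and 2.4′, and define $Y$ by (2.1) with $W:=K(\cdot,0)$. Then, almost surely on $\{U_n\to0\}$, we have $T_{[t]}-Y(t)=o(t^{1/2-\sigma})$ for every*

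$$\sigma<\min\Big\{\frac\eta3,\ \frac{H}{4-2H},\ \gamma-\frac12\Big\}.$$

**Remark A.1.** The examples of Theorem 2.3 converge by (6.3). They have $H=\frac12$ and $\gamma=1$, so the minimum is $\eta/3$. By Remark 2.3, this exponent is sharp for every $\eta\in(0,\frac12)$.

**Proof of Theorem 2.1′.** Put $b:=\frac12-\eta$ and fix $\alpha\in(0,H)$. For $J=\{m+1,\dots,n\}$ write

$$\tilde K(J,x):=K(n,0)-K(m,0)-K(n,x)+K(m,x).$$

By Kolmogorov's criterion and Fernique's theorem, the $\alpha$-Hölder seminorm of $K(1,\cdot)$ has a Gaussian tail. Scaling, a union bound and (A.2) show that almost surely, for all $N\ge2$, all intervals $J\subset\{1,\dots,2N\}$ and all $x,y\in B$,

$$|\tilde K(J,x)-\tilde K(J,y)|\le C(\#J\log N)^{1/2}|x-y|^\alpha,\qquad\sum_{k\in J}\xi_k(x)=\tilde K(J,x)+O(N^b). \tag{A.3}$$

Since $\tilde K(J,0)=0$ and $|x|^\alpha\le n^{(1-\alpha)/2}(|x|+n^{-1/2})$, Condition 2.2 holds for any $q\in(\max\{1-\alpha/2,1-\eta\},1)$. Condition 2.4 is (A.2) at $x=0$. Theorem 2.1 therefore gives $U_n=O(n^{-1/2}\log n)$ and $T_n-Y(n)=O(n^{1/2})$ on the event under consideration.

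Fix $\beta_*$ with

$$\max\Big\{\frac{1+b}3,\ \frac{1-\alpha}{2-\alpha},\ 1-\gamma\Big\}<\beta_*<\frac12. \tag{A.4}$$

We shall show that, for $\beta\in(\beta_*,\frac12]$,

$$T_n-Y(n)=O(n^\beta)\quad\Longrightarrow\quad T_{[t]}-Y(t)=O(t^{(\beta+\beta_*)/2}). \tag{A.5}$$

Iterating (A.5) yields every exponent above $\beta_*$. The theorem then follows on taking $\alpha$ close to $H$ and $\beta_*$ close to the maximum in (A.4).

Divide stage $N$ into blocks of length $L:=[N^{2\beta_*}]$, the last possibly shorter, and put $\delta:=N^{\beta_*-1}\log N$. Let $J=\{m+1,\dots,n\}$ be an initial part of a block, and suppose that $|U_k-U_{m+1}|\le\delta$ on $J$. By Lemma 3.2 and (A.3),

$$\Big|\sum_{k\in J}\xi_k(U_k)-\tilde K(J,U_{m+1})\Big|\le C\big(N^b+L\delta+(L\log N)^{1/2}\delta^\alpha\big)\le CL\delta, \tag{A.6}$$

where the last step uses (A.4). Substituting into (3.2) gives

$$n|U_{n+1}-U_{m+1}|\le C\big((L\log N)^{1/2}+N^b+LN^{-1/2}\log N+L\delta\big)=o(N\delta).$$

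By induction, for large $N$ the procedure stays within $\delta$ of $U_{m+1}$ throughout each block. Hence (A.6) holds for every initial part. Its errors add up to $O(N^{\beta_*}\log N)$ over the stage.

Next put $y_m:=Y(m)/m$ if $|Y(m)|\le N^{1/2}\log N$, and $y_m:=0$ otherwise. Almost surely the first alternative always applies for large $N$, and then $|U_{m+1}-y_m|\le CN^{\beta-1}$. By (A.3) and (A.4), replacing $U_{m+1}$ by $y_m$ in $\tilde K$ costs in total at most

$$CN^{1-\beta_*+\alpha(\beta-1)}(\log N)^{1/2}\le CN^{\beta_*+\alpha(\beta-\beta_*)}.$$

What remains are the partial sums of $\tilde K(\{k\},y_{m(k)})$, where $m(k)+1$ is the first index of the block containing $k$. They form a martingale in the filtration of $K$. By (A.1), its increments are conditionally Gaussian with second moments at most $CN^{-\alpha}$. Its maximum over the stage is therefore $O(N^{(1-\alpha)/2}\log N)=O(N^{\beta_*})$ a.s.

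Finally, the terms $h(U_k)-\Gamma U_k$ contribute $O(\log^2N)$ per stage. Since $\alpha<\frac12$, we obtain $E_n=O(n^{(\beta+\beta_*)/2})$. Both $b$ and $1-\gamma$ are less than $\beta_*$, so (A.5) follows from (3.4). □
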